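# Pontryagin's principle for state constrained integral equations with nonsmooth data and integrable kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove Pontryagin's principle for Volterra integral equations with running state constraints and with initial-final constraints described by a closed convex set. The kernel is only required to depend continuously on time as an element of $L^1$. The data are continuous with respect to the state and the current time. Boundedness and Lipschitz conditions are imposed only along the optimal control. In this generality the costate inclusion holds in a relaxed form, which involves a Young measure. Under a further continuity condition, satisfied by Hammerstein equations and by smooth data, it holds with Clarke's gradient of the Hamiltonian. We show that relaxation cannot be avoided in general. We also show that, among scalar kernels that map bounded functions to continuous ones, $L^1$ continuity is necessary and sufficient for the unrelaxed principle to hold for all Hammerstein problems of our class.

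**Key-words:** Optimal control, state constraint, Pontryagin's principle, integral equations, singular kernels, nonsmooth analysis, Young measures.

## 1 Introduction

Volterra equations describe systems with memory, among them population models and fractional differential equations. Bonnans and de la Vega [4, Theorem 2.2] proved Pontryagin's principle for such equations under running and initial-final state constraints, for $C^\infty$ data and Lipschitz dynamics. For regular kernels, second order conditions were then obtained by Bonnans, de la Vega and Dupuis [5], and conditions for a weak minimum under mixed constraints by Dmitruk and Osmolovskii [9]. The singular kernel $(t-s)^{\beta-1}$ was treated by Lin and Yong [10], by Bergounioux and Bourdin [2] with end point constraints, and by Moon [11] with running constraints as well. All these works assume differentiability with respect to the state.

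For differential equations, Lipschitz continuity is enough; see Clarke [8] and Vinter and Pappas [16]. By an idea of Łojasiewicz, developed by Sussmann [13, 14], only the reference vector field needs to be more than continuous. For nonsmooth integral equations, the closest works are those of Warga [18, 19], who allows state constraints and uses derivate containers, and of Seierstad [12], who uses generalized directional derivatives. See also [1] for strong stationarity in fractional problems, and [6] for integro-differential inclusions.

In this paper we extend the principle of [4] to all kernels that are continuous in time with values in $L^1$, and to data that are Lipschitz in the state only along the optimal control (theorem 2.2). Every integrable convolution kernel is allowed, the control set need be neither convex nor closed, and a control may generate several states. The costate inclusion holds in a relaxed form, and in Clarke's form under the additional hypothesis (H4). We then locate the limits of Clarke's form (theorem 2.3). It can fail for a globally Lipschitz nonlinearity with no singularity in the kernel. For Hammerstein equations with continuous states, we find exactly the scalar kernels for which it always holds. To our knowledge, both theorems are new.

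The proof combines regularization with a fixed point argument, in the spirit of Warga and Sussmann, and uses classical chattering controls [17]. Hypothesis (H4) plays a role similar to that of Thibault's compactly Lipschitzian maps [15].

Section 2 contains the statements, and section 3 the proof of the principle. Section 4 specializes it to smooth equations and to convolution kernels. Sharpness is proved in section 5, and some open questions are listed in section 6.

Dual vectors are rows, forming the space $\mathbb R^{n*}$. We write $B(x,\rho)$ for a closed ball, $\delta_x$ for a Dirac mass, $N_K$ for the normal cone to a convex set $K$, and $\partial$ for Clarke's generalized gradient.

## 2 Setting and statement of Pontryagin's principle

### 2.1 Setting

We study the problem

$$
(P)\qquad\begin{cases}
\operatorname{Min}\ J(u,y):=\displaystyle\int_0^T\ell(s,u_s,y_s)\,ds+\phi(y_0,y_T);\\[1mm]
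\text{(i)}\quad y_t=y_0+\displaystyle\int_0^t k(t,s)f(t,s,u_s,y_s)\,ds,\quad t\in[0,T];\\[1mm]
\text{(ii)}\quad g(t,y_t)\le0,\quad t\in[0,T];\\
\text{(iii)}\quad \Phi(y_0,y_T)\in K;\\
\text{(iv)}\quad u_s\in U(s)\quad\text{for a.a. } s.
\end{cases}
$$

States belong to $\mathcal Y:=C([0,T];\mathbb R^n)$. Controls are measurable functions with values in a complete separable metric space $\mathbb U$. Measurability in $(s,u)$ refers to the product of the Lebesgue and Borel $\sigma$-algebras, and $U(\cdot)$ has a measurable graph. The set $K\subset\mathbb R^{n_\Phi}$ is closed and convex, $g$ has values in $\mathbb R^{n_g}$, and $f:[0,T]^2\times\mathbb U\times\mathbb R^n\to\mathbb R^d$.

The *kernel* $k:[0,T]^2\to\mathbb R^{n\times d}$ is Borel, vanishes for $s>t$, and is integrable in $s$ for each $t$. A pair $(u,y)$ is *feasible* if the integrands above are integrable and (i)–(iv) hold. The equation is of *Hammerstein type* if $f$ does not depend on its first variable.

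Given a feasible pair $(\bar u,\bar y)$, set
$$F(t,s,y):=f(t,s,\bar u_s,y),\qquad \Lambda(s,y):=\ell(s,\bar u_s,y),\qquad \bar g_t:=g(t,\bar y_t),\qquad\bar\Phi:=\Phi(\bar y_0,\bar y_T).$$
We use the following hypotheses.

**(H1)** The map $t\mapsto k(t,\cdot)$ is continuous from $[0,T]$ into $L^1(0,T;\mathbb R^{n\times d})$.

**(H2)** The function $f$ is measurable in $(s,u)$ and continuous in $(t,y)$. The function $\ell$ is measurable in $(s,u)$ and continuous in $y$. The functions $g,\phi,\Phi$ are continuous.

**(H3)** There exist $\rho,L>0$ and $L_\ell\in L^1(0,T)$ such that, for a.a. $s$ and all $t$:

- on $B(\bar y_s,\rho)$, $F(t,s,\cdot)$ is bounded by $L$ and $L$-Lipschitz, and $\Lambda(s,\cdot)$ is $L_\ell(s)$-Lipschitz;
- $g(t,\cdot)$ is $L$-Lipschitz on $B(\bar y_t,\rho)$, and $\phi,\Phi$ are $L$-Lipschitz on $B((\bar y_0,\bar y_T),\rho)$.

**(H4)** For a.a. $s$ and all $t$, the Lipschitz constant of $F(t',s,\cdot)-F(t,s,\cdot)$ on $B(\bar y_s,\tau)$ tends to $0$ as $t'\to t$ and $\tau\downarrow0$.

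Hypothesis (H4) holds for Hammerstein equations. It also holds when $D_yF$ exists and is continuous in $(t,y)$.

We call $(\bar u,\bar y)$ a *local solution* if, for each $R>0$, there is $\varepsilon>0$ such that $J(\bar u,\bar y)\le J(u,y)$ for all feasible pairs satisfying
$$
\operatorname{dist}(u_s,\bar u_s)\le R\ \text{ a.e.},\qquad \operatorname{meas}\{u\ne\bar u\}+\|y-\bar y\|_\infty\le\varepsilon. \tag{1}
$$
This is a variant of the usual notion of Pontryagin minimum. When $\mathbb U=\mathbb R^m$, it includes the local solutions in the $L^1$ norm considered in [4].

### 2.2 Statement of Pontryagin's principle

For $\omega\in\mathbb R^{d*}$ and $z\in\mathbb R^n$, set
$$
F^\circ(t,s;\omega,z):=\limsup_{t'\to t,\ y\to\bar y_s,\ \tau\downarrow0}\ \frac{\omega\,[F(t',s,y+\tau z)-F(t',s,y)]}{\tau}, \tag{2}
$$
where $t'=t$ is allowed. By continuity the upper limit can be computed over countable sets, so $F^\circ$ is jointly measurable. It is $L|z|$-Lipschitz in $\omega$ and $L|\omega|$-Lipschitz in $z$.

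Define in the same way, without the factor $\omega$, the derivatives $\Lambda^\circ(s;z)$ at $\bar y_s$ (with $s$ fixed) and $g_i^\circ(t;z)$ at $\bar y_t$ (with $t'\to t$). As is customary for nonsmooth state constraints [8, 16], we use the compact convex sets
$$\bar\partial g_i(t):=\{\gamma\in\mathbb R^{n*}:\ \gamma z\le g_i^\circ(t;z)\text{ for all }z\}.$$

Consider a collection $(\alpha,\eta,\Psi,\xi,\gamma,q)$, where:

- $\alpha\ge0$, $\Psi\in\mathbb R^{n_\Phi*}$ and $\xi=(\xi_0,\xi_T)\in\mathbb R^{n*}\times\mathbb R^{n*}$;
- $\eta_1,\dots,\eta_{n_g}$ are finite nonnegative measures on $[0,T]$, with $\|\eta\|:=\sum_i\eta_i([0,T])$;
- the $\gamma_i:[0,T]\to\mathbb R^{n*}$ are bounded and Borel, and $q\in L^1(0,T;\mathbb R^{n*})$.

Its *costate measure* and its *Hamiltonian* are
$$
\mu:=q\,dt+\sum_i\gamma_i\,\eta_i+\xi_T\,\delta_T, \tag{3}
$$
$$
H[\alpha,\mu](s,u,y):=\alpha\ell(s,u,y)+\int_{[0,T]}\mu(dt)\,k(t,s)f(t,s,u,y). \tag{4}
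$$
In all cases considered below, $\sup_t\|k(t,\cdot)\|_1$ is finite. By Tonelli's theorem, (4) is then defined for all $(u,y)$ when $s$ lies outside a null set.

**Definition 2.1.** Suppose that the collection satisfies the conditions of *nontriviality*
$$\alpha+\|\eta\|+|\Psi|>0, \tag{5}$$
*complementarity*
$$\bar g_{i,t}=0\ \text{ and }\ \gamma_{i,t}\in\bar\partial g_i(t)\quad\text{for }\eta_i\text{-a.a. }t,\quad i=1,\dots,n_g, \tag{6}$$
*transversality*
$$\Psi\in N_K(\bar\Phi),\qquad \xi\in\partial(\alpha\phi+\Psi\Phi)(\bar y_0,\bar y_T),\qquad \xi_0+\mu([0,T])=0, \tag{7}$$
and the *Hamiltonian inequality*
$$H[\alpha,\mu](s,\bar u_s,\bar y_s)\le H[\alpha,\mu](s,u,\bar y_s)\quad\text{for a.a. }s\text{ and all }u\in U(s). \tag{8}$$

(a) It is a *Pontryagin multiplier* if, in addition,
$$q_s\in\partial_yH[\alpha,\mu](s,\bar u_s,\bar y_s)\quad\text{for a.a. }s. \tag{9}$$

(b) It is a *relaxed Pontryagin multiplier* if there are nonnegative measures $\nu,\pi_1,\dots,\pi_{n_g}$ on $[0,T]\times\mathbb R^{n*}$, with finite first moments, such that:

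- $\nu$ has time marginal $dt$, and its conditional mean given $t$ is $q_t$;
- $\pi_i$ has time marginal $\eta_i$ and conditional mean $\gamma_{i,t}$, and is carried by the graph of $\bar\partial g_i$;
- with $m:=\nu+\sum_i\pi_i+\delta_{(T,\xi_T)}$, we have for $\nu$-a.a. $(s,\zeta)$
$$
\zeta z\le\alpha\Lambda^\circ(s;z)+\int F^\circ\big(t,s;p\,k(t,s),z\big)\,dm(t,p)\quad\text{for all }z\in\mathbb R^n. \tag{10}
$$

Thus, in a relaxed multiplier, $q_t$ is the mean of a probability distribution. Only the mean enters the Hamiltonian, whereas the whole distribution enters the costate inclusion (10). Every Pontryagin multiplier is a relaxed one: take Dirac distributions and apply Fatou's lemma.

**Theorem 2.2.** *Let $(\bar u,\bar y)$ be a local solution of $(P)$, and let (H1)–(H3) hold.*

(i) *There exists a relaxed Pontryagin multiplier.*

(ii) *If (H4) also holds, there exists a Pontryagin multiplier.*

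Call a scalar kernel *weakly continuous* if $t\mapsto\int_0^tk(t,s)v_s\,ds$ is continuous for every $v\in L^\infty(0,T)$. In other words, bounded inputs produce continuous states. By the uniform boundedness principle, such a kernel satisfies $\sup_t\|k(t,\cdot)\|_1<\infty$.

**Theorem 2.3.** (i) *A weakly continuous scalar kernel $k$ satisfies (H1) if and only if the following holds: in every Hammerstein problem with kernel $k\,\mathrm{Id}$ that satisfies (H2), every local solution that satisfies (H3) has a Pontryagin multiplier.*

(ii) *Hypothesis (H4) cannot be removed from theorem 2.2(ii), even if $k(t,s)=\mathrm{Id}$ for $s\le t$ and $f$ is globally Lipschitz in all its variables.*

(iii) *Hypothesis (H1) cannot be replaced by weak continuity in theorem 2.2(i), even for a bounded kernel and linear $f,\ell,g,\phi,\Phi$.*

## 3 Proof of Pontryagin's principle

In this section $(\bar u,\bar y)$ is a local solution and (H1)–(H3) hold. The hypotheses and conclusions involve only states near $\bar y$. We may therefore compose all data, in their state variables, with the projections onto the balls of (H3). From now on, the bounds in (H3) hold globally, and $f,\ell$ depend on $y$ only through its projection onto $B(\bar y_s,\rho)$.

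### 3.1 Study of the state equation

Set $\|k\|_*:=\sup_t\|k(t,\cdot)\|_1$ and
$$\varpi(\tau):=\sup\Big\{\int_I|k(t,s)|\,ds:\ t\in[0,T],\ \operatorname{meas}I\le\tau\Big\}.$$

**Lemma 3.1.** *We have $\|k\|_*<\infty$, and $\varpi(\tau)\to0$ as $\tau\downarrow0$. There are continuous functions $\tilde k$ on $[0,T]^2$ with $\|k-\tilde k\|_*$ arbitrarily small. For some $\lambda>0$,*
$$L\int_0^t|k(t,s)|e^{-\lambda(t-s)}ds\le\tfrac12\quad\text{for all }t. \tag{11}$$

*Proof.* The set of all $k(t,\cdot)$ is compact in $L^1$, hence bounded and uniformly integrable. To construct $\tilde k$, approximate $k(t,\cdot)$ by continuous functions at the points $t$ of a fine grid, and interpolate linearly in $t$. Finally, the integral in (11) is at most $\varpi(\tau)+e^{-\lambda\tau}\|k\|_*$. Choose first $\tau$, then $\lambda$. □

A superscript $\delta>0$ on $F,\Lambda,g,\phi,\Phi$ denotes convolution, in the state variables, with a standard mollifier supported in $B(0,\delta)$. The superscript $0$ denotes the function itself. We have $|F^\delta-F|\le L\delta$ and $|D_yF^\delta|\le L$. Moreover, $D_yF^\delta$ is continuous in $(t,y)$ and Lipschitz in $y$ with constant $O(L/\delta)$. The other data behave in the same way, with $L_\ell(s)$ in place of $L$ for $\Lambda$.

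A directional derivative of $F^\delta$ is a limit of averages of difference quotients of $F$. Hence, if $\delta_j\to0$, $t_j\to t$, $y_j\to\bar y_s$ and $\omega_j\to\omega$, then
$$\limsup_j\ \omega_jD_yF^{\delta_j}(t_j,s,y_j)z\le F^\circ(t,s;\omega,z). \tag{12}$$
The analogous inequality holds for $g_i^\circ$, and for Clarke's directional derivative of any Lipschitz function.

**Lemma 3.2.** *For $\delta\ge0$ and $r\in\mathcal Y$, the equation*
$$y_t=r_t+\int_0^tk(t,s)F^\delta(t,s,y_s)\,ds \tag{13}$$
*has a unique solution $S^\delta(r)\in\mathcal Y$. For a constant $C$ independent of $\delta,r,r'$,*
$$\|S^\delta(r)-S^0(r')\|_\infty\le C(\|r-r'\|_\infty+\delta). \tag{14}$$
*If $\delta>0$, the map $S^\delta$ is of class $C^1$.*

*Proof.* By (H1) and dominated convergence, the integral operator in (13) maps $\mathcal Y$ into itself. By (11), it is a contraction of ratio $1/2$ for the norm $\max_te^{-\lambda t}|y_t|$. This gives existence, uniqueness and (14). For $\delta>0$ the operator is $C^1$, so the implicit function theorem applies. □

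We next describe the variations of the control. The function
$$Q(s,u):=\operatorname{dist}(u,\bar u_s)+\sup_{t,y}\big(|f(t,s,u,y)-F(t,s,y)|+|\ell(s,u,y)-\Lambda(s,y)|\big)$$
is finite and measurable, since the supremum is that of a continuous function over $[0,T]\times B(\bar y_s,\rho)$. Let $\mathcal V$ be the set of controls satisfying $(P)$(iv) for which $Q(s,u_s)$ is essentially bounded. For $u\in\mathcal V$ and $y\in\mathcal Y$, set
$$
\begin{aligned}
\Gamma(u,y)&:=\int_0^T[\ell(s,u_s,y_s)-\Lambda(s,y_s)]\,ds,\\
\Delta(u,y)_t&:=\int_0^tk(t,s)[f(t,s,u_s,y_s)-F(t,s,y_s)]\,ds.
\end{aligned} \tag{15}
$$
The space $\mathbb R\times\mathcal Y$ is separable. We can thus fix a sequence $(u^i)$ in $\mathcal V$ such that the points $(\Gamma^i,\Delta^i):=(\Gamma,\Delta)(u^i,\bar y)$ are dense in $\{(\Gamma,\Delta)(u,\bar y):u\in\mathcal V\}$.

Fix $N$ and let $\Theta:=\{\theta\in\mathbb R^N_+:\sum_i\theta_i\le1\}$. Given $\theta\in\Theta$ and an integer $M$, divide $[0,T]$ into $M$ equal intervals. On each of them, use successively $u^1,\dots,u^N$ during the fractions $\theta_1,\dots,\theta_N$ of its length, and then $\bar u$. Call the resulting control $u^{M,\theta}$.

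**Lemma 3.3.** (i) *The map $(\theta,y)\mapsto(\Gamma,\Delta)(u^{M,\theta},y)$ is continuous from $\Theta\times\mathcal Y$ into $\mathbb R\times\mathcal Y$. In particular, each $(\Gamma,\Delta)(u^i,\cdot)$ is continuous.*

(ii) *As $M\to\infty$, uniformly for $\theta\in\Theta$ and for $y$ in a compact subset of $\mathcal Y$,*
$$(\Gamma,\Delta)(u^{M,\theta},y)\to\sum_{i=1}^N\theta_i(\Gamma,\Delta)(u^i,y). \tag{16}$$

(iii) *There is a compact convex set $\mathcal K\subset\{r\in\mathcal Y:r_0=0\}$ that contains $0$ and $\Delta(u^{M,\theta},y)$ for all $M,\theta,y$.*

*Proof.* We treat $\Delta$; the argument for $\Gamma$ is the same, without the variable $t$. Let $I_i$ be the set of times allotted to $u^i$, let $f^i(t,s,y):=f(t,s,u^i_s,y)-F(t,s,y)$, and let $R$ bound $Q(s,u^i_s)$ for $i\le N$. Then
$$\Delta(u^{M,\theta},y)_t=\sum_i\int_{I_i}b^i(t,y)(s)\,ds,\qquad b^i(t,y)(s):=k(t,s)f^i(t,s,y_s).$$
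By (H1) and dominated convergence, $b^i$ is continuous from $[0,T]\times\mathcal Y$ into $L^1$. The above sum is therefore jointly continuous in $(t,\theta,y)$. Since $[0,T]$ is compact, (i) follows.

The linear forms $b\mapsto\int(\mathbf 1_{I_i}-\theta_i)b\,ds$ have norm at most $1$ on $L^1$. For continuous $b$ they tend to $0$, uniformly in $\theta$. By density they do so uniformly on compact subsets of $L^1$, which proves (ii).

For (iii), let $w(s,\tau)$ be the supremum of $|f^i(t,s,y)-f^i(t',s,y)|$ over $i\le N$, $y\in\mathbb R^n$ and $|t-t'|\le\tau$. Then $w\le2R$, and $w(s,\tau)\to0$ as $\tau\downarrow0$, by uniform continuity. Each $r=\Delta(u^{M,\theta},y)$ satisfies $r_0=0$ and
$$|r_t-r_{t'}|\le R\|k(t,\cdot)-k(t',\cdot)\|_1+\int_0^T|k(t,s)|\,w(s,|t-t'|)\,ds.$$
By (H1), lemma 3.1 and Egorov's theorem, the right-hand side tends to $0$ uniformly as $|t-t'|\to0$. The closed convex hull of these functions is therefore compact, by Ascoli's theorem. It contains $0$, which is obtained for $\theta=0$. □

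### 3.2 The regularized problem

For $x=(a,\theta)\in\mathbb R^n\times\mathbb R^N$ and $\delta\ge0$, let $Y^\delta(x):=S^\delta(\bar y_0+a+\sum_i\theta_i\Delta^i)$. With $y=Y^\delta(x)$, define
$$
\begin{gathered}
J^\delta(x):=\int_0^T\Lambda^\delta(s,y_s)\,ds+\phi^\delta(y_0,y_T)+\sum_i\theta_i\Gamma^i,\\
G^\delta(x)_t:=g^\delta(t,y_t),\qquad E^\delta(x):=\Phi^\delta(y_0,y_T).
\end{gathered} \tag{17}
$$
These maps are $C^1$ when $\delta>0$. They differ from $J^0,G^0,E^0$ by $O(\delta)$, uniformly in $x$. At $x=0$, the latter take the values $J(\bar u,\bar y)$, $\bar g$ and $\bar\Phi$. The controls $u^i$ enter (17) only through $(\Gamma^i,\Delta^i)$, so the corresponding dynamics are never differentiated.

We use the compact convex sets
$$V:=B(0,1)\times\Theta,\qquad W:=\{w:\ \bar\Phi+w\in K,\ |w|\le1\},$$
both of which contain $0$.

**Proposition 3.4.** *For every $N$ and $c\in(0,1)$ there exist $\delta\in(0,c]$, $x\in cV$ and $(\alpha,\eta,\Psi)$, with $\alpha\ge0$, $\eta\ge0$ and $\alpha+\|\eta\|+|\Psi|=1$, such that for all $(v,w)\in V\times W$*
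$$\alpha DJ^\delta(x)v+\langle\eta,\bar g+DG^\delta(x)v\rangle+\Psi\big(DE^\delta(x)v-w\big)\ge-c. \tag{18}$$

*Proof.* Assume that the conclusion fails for some $N$ and $c$, which we keep fixed. Let $\varepsilon\in(0,c]$ and $\delta:=\varepsilon^2$. For small $\varepsilon$ we construct a feasible pair with cost less than $J(\bar u,\bar y)$. The symbols $O$ and $o$ refer to $\varepsilon\downarrow0$, and are uniform in the variables $e,r$ introduced below.

a) *Descent directions.* Give $\mathbb R\times C([0,T])^{n_g}\times\mathbb R^{n_\Phi}$ the maximum of the norms of its factors. For $x\in cV$, let $\Sigma$ be the set of points
$$\big(DJ^\delta(x)v+\beta,\ \ \bar g+DG^\delta(x)v+b,\ \ DE^\delta(x)v-w\big),$$
where $(v,w)\in V\times W$, $\beta\ge0$, and $b\ge0$ is continuous. This set is convex. It is closed, being the sum of a compact set and a closed cone.

Suppose that a point $\sigma_0$ of norm at most $c$ lies outside $\Sigma$. By separation, some linear form $(\alpha,\eta,\Psi)$ of norm one is bounded below on $\Sigma$ by its value at $\sigma_0$, hence by $-c$. This forces $\alpha\ge0$ and $\eta\ge0$, and gives (18), contrary to our assumption. Hence $(-c,-c\mathbf 1,e)\in\Sigma$ whenever $|e|\le c$.

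By continuity of the derivatives, each point of $cV\times B(0,c)$ has a neighborhood of points $(x,e)$ on which one pair $(v,w)\in V\times W$ satisfies
$$DJ^\delta(x)v\le-\tfrac c2,\qquad \bar g+DG^\delta(x)v\le-\tfrac c2,\qquad|DE^\delta(x)v-w-e|\le\tfrac c2. \tag{19}$$
These conditions are convex in $(v,w)$. A finite Lipschitz partition of unity therefore gives a Lipschitz map $(v,w):cV\times B(0,c)\to V\times W$ that satisfies (19) everywhere.

b) *Integration.* Extend $v$ in $x$ by projection onto $cV$, and solve $\dot x_\tau=v(x_\tau,e)$, $x_0=0$. By convexity, $x_\tau\in\tau V\subset cV$ for $\tau\le\varepsilon$. Set
$$X(e)=(a(e),\theta(e)):=x_\varepsilon,\qquad\kappa(e):=\bar\Phi+\int_0^\varepsilon w(x_\tau,e)\,d\tau.$$
These maps are continuous, $X(e)\in\varepsilon V$, and $\kappa(e)\in K$. Integrating (19) and using $(1-\varepsilon)\bar g\le0$, we obtain
$$
\begin{aligned}
J^0(X(e))-J(\bar u,\bar y)&\le-c\varepsilon/2+O(\varepsilon^2),\\
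G^0(X(e))&\le-c\varepsilon/2+O(\varepsilon^2),\\
|E^0(X(e))-\kappa(e)-\varepsilon e|&\le c\varepsilon/2+O(\varepsilon^2).
\end{aligned} \tag{20}
$$

c) *A fixed point.* Let $C_1:=1+\max_{i\le N}\|\Delta^i\|_\infty$, and consider the nonempty compact convex set
$$\mathcal D:=B(0,c)\times\{r\in\mathcal K:\ \|r\|_\infty\le C_1\varepsilon\}.$$
For $(e,r)\in\mathcal D$, put $y(e,r):=S^0(\bar y_0+a(e)+r)$. By (14), these functions form a compact set, and $\|y(e,r)-\bar y\|_\infty=O(\varepsilon)$. Choose $M$ so that the error in (16) is at most $\varepsilon^2$ on this compact set, and let $u(e):=u^{M,\theta(e)}$.

Since $\sum_i\theta_i(e)\le\varepsilon$, and each $(\Gamma,\Delta)(u^i,\cdot)$ is continuous at $\bar y$, we have
$$(\Gamma,\Delta)\big(u(e),y(e,r)\big)=\sum_i\theta_i(e)(\Gamma^i,\Delta^i)+o(\varepsilon). \tag{21}$$
Define successively
$$r':=\Delta\big(u(e),y(e,r)\big),\qquad y':=y(e,r'),\qquad e':=e-\frac{\Phi(y'_0,y'_T)-\kappa(e)}{\varepsilon}.$$
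By lemma 3.3(iii) and (21), $r'\in\mathcal K$ and $\|r'\|_\infty\le C_1\varepsilon$ for small $\varepsilon$. By (14) and (21), $y'=Y^0(X(e))+o(\varepsilon)$. The last line of (20) then gives $|e'|\le c/2+o(1)\le c$.

Thus $(e,r)\mapsto(e',r')$ maps $\mathcal D$ into itself. It is continuous by lemma 3.3(i), so it has a fixed point by Schauder's theorem.

d) *Contradiction.* At the fixed point, let $u:=u(e)$ and $y:=y(e,r)=y'$. The equality $r=\Delta(u,y)$ says that $(u,y)$ solves the state equation, with $y_0=\bar y_0+a(e)$. The equality $e'=e$ says that $\Phi(y_0,y_T)=\kappa(e)\in K$. From (20), (21) and $y=Y^0(X(e))+o(\varepsilon)$ we get, uniformly in $t$,
$$g(t,y_t)\le-c\varepsilon/2+o(\varepsilon),\qquad J(u,y)\le J(\bar u,\bar y)-c\varepsilon/2+o(\varepsilon).$$
For small $\varepsilon$, the pair $(u,y)$ is therefore feasible and has smaller cost than $(\bar u,\bar y)$. Moreover, $\operatorname{dist}(u_s,\bar u_s)$ is bounded independently of $\varepsilon$, and $\operatorname{meas}\{u\ne\bar u\}+\|y-\bar y\|_\infty=O(\varepsilon)$. This contradicts local optimality. □

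We now express (18) by means of a costate. For the elements given by proposition 3.4, put $y:=Y^\delta(x)$ and
$$
\begin{gathered}
A(t,s):=D_yF^\delta(t,s,y_s),\qquad l_s:=D_y\Lambda^\delta(s,y_s),\\
\gamma_{i,t}:=D_yg_i^\delta(t,y_t),\qquad\xi:=D(\alpha\phi^\delta+\Psi\Phi^\delta)(y_0,y_T).
\end{gathered}
$$

**Lemma 3.5.** *There is $q\in L^1$ such that, with $\mu$ given by (3),*
$$q_s=\alpha l_s+\int\mu(dt)\,k(t,s)A(t,s)\quad\text{for a.a. }s. \tag{22}$$
*The norms of $q$ and $\mu$ are bounded independently of $N$ and $c$. For $i\le N$ and $w\in W$,*
$$|\xi_0+\mu([0,T])|\le c,\qquad\alpha\Gamma^i+\langle\mu,\Delta^i\rangle\ge-c,\qquad\langle\eta,\bar g\rangle\ge-c,\qquad\Psi w\le c. \tag{23}$$

*Proof.* The right-hand side of (22) is affine in $q$. By (11) and Tonelli's theorem, it is a contraction of ratio $1/2$ for the norm $\int_0^Te^{\lambda s}|q_s|\,ds$. Its value at $q=0$ is bounded in $L^1$ in terms of $L$, $\|L_\ell\|_1$ and $\|k\|_*$. This gives $q$ and the bounds.

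Let $v=(a,\theta)\in V$ and $r:=a+\sum_i\theta_i\Delta^i$. The function $z:=DY^\delta(x)v$ satisfies $z_t=r_t+\int_0^tk(t,s)A(t,s)z_s\,ds$, and $z_0=a$. Integrate this equation against $\mu$. Fubini's theorem and (22) give
$$\langle\mu,z\rangle=\langle\mu,r\rangle+\int_0^T(q_s-\alpha l_s)z_s\,ds,$$
that is,
$$\alpha\int_0^Tl_sz_s\,ds+\sum_i\int\gamma_{i,t}z_t\,d\eta_i(t)+\xi_Tz_T=\langle\mu,r\rangle.$$
Consequently (18) reads
$$\big(\xi_0+\mu([0,T])\big)a+\sum_i\theta_i\big(\alpha\Gamma^i+\langle\mu,\Delta^i\rangle\big)+\langle\eta,\bar g\rangle-\Psi w\ge-c.$$
Since $\langle\eta,\bar g\rangle\le0$, we obtain (23) by varying $a$, $\theta$ and $w$ separately. □

### 3.3 Passing to the limit

*Proof of theorem 2.2.* For $j\ge2$, apply proposition 3.4 and lemma 3.5 with
$$N=j,\qquad c=j^{-1}\big(1+\max_{i\le j}\|\Delta^i\|_\infty\big)^{-1},$$
and index the resulting objects by $j$. Then $\delta_j\to0$, and $y^j\to\bar y$ uniformly by (14).

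a) *Compactness.* For a measurable set $I$, equation (22) gives
$$\int_I|q^j_s|\,ds\le\int_IL_\ell(s)\,ds+L\|\mu^j\|\,\varpi(\operatorname{meas}I).$$
So the $q^j$ are uniformly integrable. Let $\nu^j$ be the image of $dt$ under $t\mapsto(t,q^j_t)$, let $\pi_i^j$ be the image of $\eta_i^j$ under $t\mapsto(t,\gamma^j_{i,t})$, and set
$$m^j:=\nu^j+\sum_i\pi^j_i+\delta_{(T,\xi_T^j)}.$$
These measures have bounded masses, and
$$\lim_{R\to\infty}\ \sup_j\int_{\{|p|>R\}}|p|\,dm^j(t,p)=0. \tag{24}$$

By Prokhorov's theorem [3], along a subsequence, $(\alpha^j,\Psi^j,\xi^j)\to(\alpha,\Psi,\xi)$, while $\nu^j\to\nu$ and $\pi_i^j\to\pi_i$ narrowly, that is, against bounded continuous functions. The limits have finite first moments, and the time marginal of $\nu$ is $dt$.

Let $\eta_i$ be the time marginal of $\pi_i$, and let $q$ and $\gamma_i$ be the conditional means of $\nu$ and $\pi_i$. Define $\mu$ by (3) and $m$ as in definition 2.1. Then $m^j\to m$ and $\eta^j\to\eta$ narrowly. Since $\langle\mu^j,r\rangle=\int p\,r_t\,dm^j(t,p)$ for $r\in\mathcal Y$, (24) shows that $\mu^j\to\mu$ weakly$*$.

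b) *Conditions (5)–(8).* Total masses converge, so $\alpha+\|\eta\|+|\Psi|=1$. Each point of the support of $\pi_i$ is a limit of points $(t_j,\gamma^j_{i,t_j})$. By the analogue of (12), it lies in the graph of $\bar\partial g_i$. By convexity, $\gamma_{i,t}\in\bar\partial g_i(t)$ for $\eta_i$-a.a. $t$. The analogue of (12) also gives $\xi\in\partial(\alpha\phi+\Psi\Phi)(\bar y_0,\bar y_T)$. The remaining parts of (6) and (7) follow from (23).

From (23) we also get $\alpha\Gamma^i+\langle\mu,\Delta^i\rangle\ge0$ for every $i$. Write $H$ for $H[\alpha,\mu]$. By density and Fubini's theorem,
$$\int_0^T\big[H(s,u_s,\bar y_s)-H(s,\bar u_s,\bar y_s)\big]\,ds\ge0\quad\text{for all }u\in\mathcal V. \tag{25}$$
For an integer $R$, consider the measurable set
$$\{(s,u):\ u\in U(s),\ Q(s,u)\le R,\ H(s,u,\bar y_s)<H(s,\bar u_s,\bar y_s)\}.$$
A measurable subset of $[0,T]\times\mathbb U$ has a Lebesgue measurable projection on $[0,T]$, over which it admits a measurable selection [7, Theorems III.22 and III.23]. Extended by $\bar u$, this selection belongs to $\mathcal V$. By (25), the projection is a null set. Taking the union over $R$ gives (8).

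c) *A criterion.* Let $z\in\mathbb R^n$ and $h\in L^1(0,T)$. We claim that
$$\int_0^T\big(q^j_sz-h(s)\big)_+ds\to0\quad\Longrightarrow\quad\zeta z\le h(s)\ \text{ for }\nu\text{-a.a. }(s,\zeta). \tag{26}$$
Indeed, if $\tilde h$ is continuous, narrow convergence gives
$$\int\big(\zeta z-\tilde h(s)\big)_+d\nu\le\liminf_j\int_0^T\big(q^j_sz-\tilde h(s)\big)_+ds\le\|h-\tilde h\|_1.$$
Since the time marginal of $\nu$ is $dt$, it follows that $\int(\zeta z-h(s))_+d\nu\le2\|h-\tilde h\|_1$. The last quantity can be made arbitrarily small.

d) *The relaxed inclusion.* Fix $z$, and let $h(s)$ be the right-hand side of (10). This function is integrable. By (22),
$$q^j_sz=\alpha^jl^j_sz+\int p\,k(t,s)A^j(t,s)z\,dm^j(t,p).$$
Replace $k$ by a continuous function $\tilde k$ in this expression and in $h$, and call the results $\tilde h^j$ and $\tilde h$. By Tonelli's theorem and the bound on the first moments,
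$$\|q^jz-\tilde h^j\|_1+\|h-\tilde h\|_1\le C\|k-\tilde k\|_*,$$
with $C$ independent of $j$ and $\tilde k$.

For a.a. fixed $s$, inequality (12) allows us to apply lemma 7.1 to the functions $(t,p)\mapsto p\,\tilde k(t,s)A^j(t,s)z$. Together with the analogue of (12) for $\Lambda$, this gives $\limsup_j\tilde h^j(s)\le\tilde h(s)$. The functions $\tilde h^j$ and $\tilde h$ are dominated by a multiple of $1+L_\ell$, so $\|(\tilde h^j-\tilde h)_+\|_1\to0$. Therefore
$$\limsup_j\|(q^jz-h)_+\|_1\le C\|k-\tilde k\|_*.$$
By lemma 3.1, the left-hand side is zero. Apply (26) for $z$ in a countable dense set. Continuity in $z$ then gives (10), and (i) is proved.

e) *The inclusion under (H4).* For a.a. $s$, each $A^j(\cdot,s)$ is continuous. Also, $|A^j(t',s)-A^j(t,s)|$ is at most the Lipschitz constant of $F(t',s,\cdot)-F(t,s,\cdot)$ on the ball with center $\bar y_s$ and radius $\|y^j-\bar y\|_\infty+2\delta_j$. This radius tends to $0$. By (H4), the bounded sequence $A^j(\cdot,s)$ is equicontinuous, hence relatively compact for the uniform norm. Since $\mu^j\to\mu$ weakly$*$, we have, for continuous $\tilde k$,
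$$\int(\mu^j-\mu)(dt)\,\tilde k(t,s)A^j(t,s)\to0$$
for a.a. $s$, and in $L^1$ by dominated convergence. As in d), the convergence in $L^1$ extends from $\tilde k$ to $k$.

Let $H^\delta$ be the mollification of $H$ in $y$. Equation (22) now gives
$$q^j_s=D_yH^{\delta_j}(s,\bar u_s,y^j_s)+e^j_s,\qquad\|e^j\|_1\to0.$$
The function $H(s,\bar u_s,\cdot)$ has the integrable Lipschitz constant $\alpha L_\ell(s)+L\int|k(t,s)|\,|\mu|(dt)$. Let $h(s)$ be its Clarke derivative at $\bar y_s$ in the direction $z$. The analogue of (12) and dominated convergence give $\|(q^jz-h)_+\|_1\to0$.

Using (26) for a countable dense set of directions, we find that $\zeta\in\partial_yH(s,\bar u_s,\bar y_s)$ for $\nu$-a.a. $(s,\zeta)$. This set is closed and convex, so it contains the conditional mean $q_s$. This proves (9). □

## 4 Particular cases

### 4.1 Smooth equations

In the setting of [4], we have $k(t,s)=\mathrm{Id}$ for $s\le t$, the data are smooth, $g$ does not depend on $t$, and $\bar u$ is bounded. So (H1)–(H4) hold, and the generalized gradients reduce to derivatives. Put $p_s:=\mu([s,T])$, and let $D_1$ denote differentiation in the first variable. By Fubini's theorem,
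$$H[\alpha,\mu](s,u,y)=\alpha\ell(s,u,y)+p_sf(s,s,u,y)+\int_s^Tp_t\,D_1f(t,s,u,y)\,dt.$$
With $p_{0-}:=\mu([0,T])$ and $p_{T+}:=\xi_T$, relations (3), (7) and (9) become
$$-dp_s=D_yH\,ds+\sum_ig_i'(\bar y_s)\,d\eta_i(s),\qquad(-p_{0-},p_{T+})=D(\alpha\phi+\Psi\Phi)(\bar y_0,\bar y_T).$$
These are the Hamiltonian and the costate equation of [4]. Thus theorem 2.2(ii) contains [4, Theorem 2.2].

### 4.2 Convolution kernels

**Corollary 4.1.** *Consider a Hammerstein equation with $k(t,s)=\chi(t-s)$ for $s\le t$, where $\chi$ is any integrable Borel matrix function. Let $(\bar u,\bar y)$ be a local solution, and let (H2)–(H3) hold. Then there is a collection satisfying (5)–(7) such that, with*
$$p_s:=\xi_T\chi(T-s)+\int_s^Tq_t\chi(t-s)\,dt+\sum_i\int_{[s,T]}\gamma_{i,t}\chi(t-s)\,d\eta_i(t),$$
*we have $p\in L^1$ and, for a.a. $s$,*
$$q_s\in\partial_y(\alpha\ell+p_sf)(s,\bar u_s,\bar y_s),\qquad\bar u_s\in\operatorname*{argmin}_{u\in U(s)}\,(\alpha\ell+p_sf)(s,u,\bar y_s).$$

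*Proof.* Translations are continuous in $L^1$, so (H1) holds. Apply theorem 2.2(ii), noting that $H=\alpha\ell+p_sf$. □

Caputo systems of order $\beta\in(0,1]$ correspond to $\chi(t)$ proportional to $t^{\beta-1}\mathrm{Id}$. The equations of [11], which have a singular and a regular part, correspond to
$$k(t,s)=w(s)\big[(t-s)^{\beta-1}\mathrm{Id},\ \ \mathrm{Id}\big].$$
Here $f$ consists of the two nonlinearities, divided by a weight $w\in L^r$, $r>1/\beta$, that dominates their local bounds and Lipschitz constants. Hölder's inequality gives (H1).

## 5 Sharpness of the hypotheses

We now prove theorem 2.3. For $j\ge0$, let $\chi_j:\mathbb R\to\mathbb R$ be the tent function with support $[2^{-j-1},2^{-j+1}]$ and peak $\chi_j(2^{-j})=2^{-j}$. Its slopes are $2$ and $-1$. On $[2^{-j-1},2^{-j}]$, only $\chi_j$ and $\chi_{j+1}$ can be nonzero, and $\chi_j(a)+\chi_{j+1}(a)=a$.

### 5.1 Necessity of the condition on the kernel

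*Proof of theorem 2.3(i).* Sufficiency follows from theorem 2.2(ii). Suppose that (H1) fails. After extracting a subsequence, we find $c>0$ and times $t_*$ and $t_j$, $j\ge0$, such that
$$k^j:=k(t_j,\cdot)-k(t_*,\cdot)\quad\text{satisfies}\quad\|k^j\|_1\ge8c,\qquad\text{and}\qquad|t_j-t_*|\le c2^{-j}.$$

Consider a problem with no control, no end point constraint ($\Phi=0$, $K=\mathbb R$), and state $(a,b,x)\in\mathbb R\times\mathbb R\times\mathbb R^2$. The components $a$ and $b$ are constant in time, and for $i=1,2$
$$x_{i,t}=x_{i,0}+\int_0^tk(t,s)f_i(s,a_s)\,ds,\qquad f_i(s,a):=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(a)\operatorname{sign}k^j(s).$$
Tents of the same parity do not overlap, so $f_i$ is bounded and $2$-Lipschitz in $a$. We minimize $b_0-ca_0$ subject to
$$|x_t|-b_t-|t-t_*|\le0.$$

The constraint at $t_*$ gives $b\ge0$, so the cost is nonnegative if $a\le0$. If $0<a\le1$, choose $j$ with $\chi_j(a)\ge a/2$. Then $2^{-j}\le2a$ and, for $i\equiv j$,
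$$4ca\le\chi_j(a)\|k^j\|_1=x_{i,t_j}-x_{i,t_*}\le2b+2ca.$$
Again $b-ca\ge0$. So the zero state is a local solution, and (H2)–(H3) hold.

Suppose that it has a Pontryagin multiplier. Then $\Psi=0$, $\xi_0=\alpha(-c,1,0)$, $\xi_T=0$, and $\eta$ is carried by $\{t_*\}$. Since $H$ does not depend on $(b,x)$, the components $q^b$ and $q^x$ vanish. Hence the component $\mu^x$ is carried by $\{t_*\}$. Its total mass is zero by (7), so $\mu^x=0$.

It follows that $H=0$ and $q^a=0$. The first two components of $\xi_0+\mu([0,T])=0$ now read $c\alpha=0$ and $\alpha=\|\eta\|$. This contradicts (5). □

### 5.2 Necessity of relaxation

*Proof of theorem 2.3(ii).* Let $T=1$, $e_j(t):=\sin(2^{j+1}\pi t)$ and
$$\sigma(t,a):=\sum_{j\ge0}\chi_j(a)e_j(t).$$
This function is $3$-Lipschitz in $a$ and $4\pi$-Lipschitz in $t$. Take $U(s)=\mathbb R$, $g\equiv-1$, and the state $(a,b)\in\mathbb R^2$. The problem is
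$$
\begin{gathered}
\operatorname{Min}\int_0^1(u_t^2+|b_t|)\,dt-\frac{a_0}{16};\\
a_t=a_0,\qquad b_t=b_0+\int_0^t\big(u_s+\sigma(t,a_s)\big)\,ds,\qquad b_0=0.
\end{gathered}
$$

The cost is nonnegative if $a\le0$. Let $a\in[2^{-j-1},2^{-j}]$ and $w:=e_j+e_{j+1}$. The integral $\int_0^1t\,e_ie_{i'}\,dt$ equals $1/4$ if $i=i'$, and $0$ otherwise. Also $|\int_s^1w\,dt|\le3\cdot2^{-j-1}/\pi\le a$. Since $b_t=t\sigma(t,a)+\int_0^tu_s\,ds$, we get
$$2\|b\|_1\ge\int_0^1b_tw(t)\,dt\ge\frac a4-a\|u\|_2.$$
Consequently
$$J\ge\|u\|_2^2-\frac a2\|u\|_2+\frac a{16}\ge\frac{a-a^2}{16}\ge0.$$
So the zero pair is a local solution, and (H1)–(H3) hold.

A Pontryagin multiplier would have $\eta=0$, $\xi_T=0$ and $\xi_0=(-\alpha/16,\Psi)$. By (8), the function $u\mapsto\alpha u^2+u\int_s^1q^b_t\,dt$ is minimal at $0$ for a.a. $s$, which forces $q^b=0$. Then $H$ does not depend on $a$, and (9) gives $q^a=0$. So $\mu=0$, and (7) gives $\alpha=0$ and $\Psi=0$. This contradicts (5). □

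**Remark 5.1.** In this example a relaxed multiplier is explicit. Take $\alpha=1$ and $\Psi=0$, and let the conditional distribution of $\nu$ at time $t$ give weight $1/2$ to each of the points $((1-t)/8,\pm1)$. Conditions (5)–(8) are immediate.

For $a\in(2^{-j-1},2^{-j})$ we have $D_a\sigma=2e_j-e_{j+1}$, which takes both values $\pm2$ within distance $2^{-j}$ of every $t$. The right-hand side of (10) is therefore at least $|z_b|+2(1-s)|z_a|$, and (10) holds. The two values $\pm1$ cancel in the Hamiltonian, but not in the costate inclusion.

### 5.3 A linear example

*Proof of theorem 2.3(iii).* The unit ball of $L^\infty(0,1)$, with its weak$*$ topology, is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem, it is the image of a continuous curve $t\in[1,2]\mapsto\kappa_t$. By convexity we can arrange that $\kappa_1=0$.

Let $T=2$. Set $k(t,s):=\kappa_t(s)$ for $s<1\le t$, and $k(t,s):=0$ otherwise. Taking upper limits of local averages in $s$ gives a Borel version. This kernel is bounded and weakly continuous. Consider the problem
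$$\operatorname{Min}\ b_0;\qquad x_t=x_0+\int_0^tk(t,s)u_s\,ds,\quad b_t=b_0,\quad x_0=0,\quad x_t\le b_t,\quad u_s\in\{-1,1\}.$$
Every control gives $\max_tx_t=\int_0^1|u_s|\,ds=1$. Hence $\bar u\equiv1$, $\bar b=1$ is optimal.

For a relaxed multiplier, (10) gives $q=0$, so $\mu=(1,-1)\eta$. By (5) and (7), $\alpha=-\Psi=\|\eta\|>0$. By (6), $\eta$ is carried by the times at which $\kappa_t=1$ a.e. Therefore $H(s,u,\bar y_s)=\alpha u$ for a.a. $s\in(0,1)$. This is not minimal at $u=1$, so (8) fails. □

## 6 Conclusion

Under (H1)–(H3), Pontryagin's principle holds with a relaxed costate inclusion. Under (H4) as well, it holds in Clarke's form. For Hammerstein equations with a weakly continuous scalar kernel, (H1) is exactly the condition under which Clarke's form holds for all data satisfying (H2)–(H3).

Some questions remain. We have shown that (H4) cannot be dropped, but we have not characterized the nonlinearities for which relaxation is unnecessary. The convexity of $K$ is used in proposition 3.4, and we have not treated nonconvex end point sets or mixed constraints. Finally, it would be useful to know which of the continuity results of [4] for the control and the multipliers persist for singular kernels.

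## 7 Appendix

### 7.1 Fatou's lemma for varying measures

The following fact is standard.

**Lemma 7.1.** *Let $m^j\to m\ne0$ narrowly, where these are finite nonnegative measures on $[0,T]\times\mathbb R^{n*}$ and (24) holds. Let $\psi^j,\psi$ be Borel functions of $x=(t,p)$, bounded in absolute value by $C|p|$. Assume that $\limsup_j\psi^j(x_j)\le\psi(x)$ whenever $x_j\to x$. Then*
$$\limsup_j\int\psi^j\,dm^j\le\int\psi\,dm.$$

*Proof.* The masses converge to a positive limit, so we may normalize the measures to be probabilities. By Skorokhod's theorem [3], they are the laws of random variables $X_j$ and $X$ with $X_j\to X$ almost surely. By (24), the variables $\psi^j(X_j)$ are uniformly integrable. The variables $(\psi^j(X_j)-\psi(X))_+$ tend to $0$ almost surely, hence in $L^1$ by Vitali's theorem. □
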